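# Supra-Bayesian Realizability of Pooling Functions for Positive Probability Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several agents observe possibly dependent data about a continuous random vector and report their posterior probability density functions (pdfs). We ask which fusion rules equal the exact posterior given these reports in some observation model whose reports have full support. All pdfs are assumed positive. We answer the question for two classes of rules.

First, a weighted product calibrated by the prior is realizable if and only if its weights occur in a scalar linear Gaussian model. Apart from finitely many exceptional weight vectors, this means that $|w_1|,\dots,|w_K|$ and $|2-\sum_k w_k|$ are the side lengths of a nondegenerate polygon.

Second, we consider averages with fixed positive weights, including barycenters of smooth, strictly convex $f$-divergences. If the underlying mean lies between the weighted harmonic and arithmetic means, the rule is exact only for unanimous agents. Otherwise it is realizable under every positive prior. In particular, Hölder pooling is realizable if and only if $|\alpha|>1$, although the realizing models are necessarily heavy-tailed.

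Finally, for every differentiable pointwise rule with a generic gradient, the same polygon condition decides whether the rule is exact in arbitrarily weak informative models.

## I. Introduction

Rules for fusing pdfs are obtained in three ways: from axioms, from the minimization of a divergence, or from Bayes' theorem with the agents' pdfs treated as data. Koliander, El-Laham, Djurić, and Hlawatsch [1] developed these axiomatic, optimization, and supra-Bayesian approaches side by side. This paper determines when the main rules produced by the first two approaches can also be produced by the third.

### A. Motivation

A fusion center that knows the observation model has one correct answer, its posterior. A fixed pooling function is usually adopted because that model is unknown. A minimal requirement is then that the pooling function be correct in *some* model in which the agents can hold arbitrary opinions.

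Two results of [1] lead to this question.

- The generalized multiplicative pooling function introduced there is exact for scalar linear Gaussian models. Its weights may be negative and need not sum to one. It is not determined in [1] which weights can occur, or whether non-Gaussian models produce further ones.
- The minimization of $\alpha$-divergences yields the Hölder pooling functions. No supra-Bayesian interpretation of this family is given.

### B. Earlier Approaches

Dawid, DeGroot, and Mortera [2] posed the problem of finding the combination formulas that are coherent with some joint distribution. They studied linear, harmonic, and logarithmic formulas for a single event, mainly with two experts. Related work includes [3] and the study of feasible joint laws of posteriors in [4].

A nontrivial linear pool of calibrated forecasts is known to be uncalibrated [2], [5]. Gneiting and Ranjan [6] extended this to certain pools of cumulative distribution functions. Satopää [7] excluded scalar aggregates lying strictly between the extreme forecasts, under finiteness assumptions. On the positive side, Gaussian models lead to weighted products [1], [8], [9], and [10] collects situations in which particular rules are exact.

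These works give examples and obstructions. To our knowledge, necessary and sufficient conditions were not available for either of the two classes treated here.

### C. Contributions and Paper Organization

Our results hold for any number $K\ge2$ of agents reporting positive pdfs.

- We determine all weights for which a weighted product, calibrated by the prior, is supra-Bayesian. Arbitrary models produce no weights beyond the linear Gaussian ones (Theorem 1 in Section III).
- We prove a dichotomy for averaging rules. Such a rule either forces unanimity or is exact in a model containing any prescribed countable set of profiles with bounded likelihood ratios (Theorem 2 in Section IV). The construction of these models is the main technical contribution.
- We classify differentiable pointwise rules with a generic gradient in the regime of weak observations (Theorem 3 in Section V).

Section II sets up the framework. Sections VI and VII discuss open questions and conclusions. The longer proofs are in the appendices.

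### D. Notation

The set $\Theta\subseteq\mathbb R^d$ is Borel with positive Lebesgue measure. We write $\mathcal P$ for the almost everywhere positive pdfs on $\Theta$, with the $L^1$ metric. Elements $\mathbf q=(q_1,\dots,q_K)$ of $\mathcal P^K$ are called *profiles*.

For $\rho\in\mathcal P$, let $\rho(\mathcal A)=\int_{\mathcal A}\rho$ and $\rho_{\mathcal A}=\rho\,\mathbb 1_{\mathcal A}/\rho(\mathcal A)$. Random pdfs are taken in jointly measurable versions. The unit vectors of $\mathbb R^K$ are $\mathbf e_1,\dots,\mathbf e_K$, we set $\mathbf e_0=\mathbf 0$, and $\mathbf 1$ is the all-one vector.

## II. Basic Framework

### A. Observation Models

Fix a prior $p\in\mathcal P$. A *model* is a joint law of $(\theta,y_1,\dots,y_K)$ with $\theta\sim p$ whose local posteriors $\pi_k=p(\cdot\mid y_k)$ lie in $\mathcal P$ almost surely. Write $\boldsymbol\pi=(\pi_1,\dots,\pi_K)$ and $\ell_k=\pi_k/p$.

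**Definition 1.** A model *realizes* a pooling function $g$ if $g[\boldsymbol\pi]$ is almost surely defined and is the conditional pdf of $\theta$ given $\boldsymbol\pi$. We call $g$ *supra-Bayesian* if it is realized by a model in which $\boldsymbol\pi$ falls into every nonempty open subset of $\mathcal P^K$ with positive probability.

Some support condition is needed, since agents with identical data realize every rule that preserves unanimity. The following criterion is standard for a single event [2].

**Lemma 1.** *If a model realizes $g$, then for all $k$ and all measurable $b\ge0$,*

$$\mathbb E\int b(\pi_k,\theta)\,g[\boldsymbol\pi](\theta)\,d\theta=\mathbb E\int b(\pi_k,\theta)\,\pi_k(\theta)\,d\theta .\tag{1}$$

*Conversely, let a random profile satisfy $\mathbb E\,g[\boldsymbol\pi]=p$ and $\mathbb E[g[\boldsymbol\pi]\mid\pi_k]=\pi_k$ for all $k$. Then it is the profile of local posteriors in a model realizing $g$.*

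*Proof.* Both sides of (1) equal $\mathbb E\,b(\pi_k,\theta)$. For the converse, draw $\theta$ from $g[\boldsymbol\pi]$ given $\boldsymbol\pi$, and put $y_k=\pi_k$. ∎

### B. Pooling Functions

*1) Generalized multiplicative pooling.* For $\mathbf w\in\mathbb R^K$, the rule of [1, Sec. III-B] with calibrating pdf $p$ is

$$g[\mathbf q]\;\propto\;p\prod_{k=1}^K(q_k/p)^{w_k}.\tag{2}$$

*2) Averaging pooling functions.* A *mean* is a continuous function $D:(0,\infty)^K\to(0,\infty)$ with three properties:

- it is strictly increasing in each argument;
- $D(t\mathbf 1)=t$ for all $t>0$;
- it is differentiable at $\mathbf 1$ with positive partial derivatives $w_1,\dots,w_K$.

These weights sum to one. The *averaging pooling function* $g_D$ returns the pdf $q$ for which

$$D\big(q_1(\theta)/q(\theta),\dots,q_K(\theta)/q(\theta)\big)\quad\text{is constant in }\theta.\tag{3}$$

This pdf exists and is unique. For $\lambda>0$, let $M_\lambda(\mathbf x)$ be the unique $m$ with $D(\mathbf x/m)=\lambda$. It is continuous, strictly decreasing in $\lambda$, and satisfies

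$$\min_kx_k/\lambda\le M_\lambda(\mathbf x)\le\max_kx_k/\lambda.\tag{4}$$

Hence exactly one $\lambda$ gives $\int M_\lambda(\mathbf q)=1$, and then $q=M_\lambda(\mathbf q)$. We call the homogeneous function $M=M_1$ the *underlying mean* of $g_D$.

Two cases are of particular interest.

- If $D$ is homogeneous of degree one, then $M=D$ and $g_D[\mathbf q]\propto D(\mathbf q)$. Hölder pooling corresponds to $H_\alpha(\mathbf x)=(\sum_kw_kx_k^\alpha)^{1/\alpha}$, where $H_0$ is the weighted geometric mean.
- Let $f\in C^2(0,\infty)$ with $f''>0$ and $f(1)=0$. Put $\kappa(z)=zf'(z)-f(z)$ and $D(\mathbf z)=\kappa^{-1}(\sum_kw_k\kappa(z_k))$. The convex function $\varphi\mapsto\sum_kw_k\varphi f(q_k/\varphi)$ has derivative $-\sum_kw_k\kappa(q_k/\varphi)$. By (3), this derivative at $\varphi=q(\theta)$ is constant in $\theta$. Integrating the tangent inequality shows that $g_D[\mathbf q]$ minimizes $\sum_kw_k\mathcal D_f(q_k\|\varphi)$ over $\varphi\in\mathcal P$. This is the $f$-divergence rule of [1, Sec. V].

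## III. Generalized Multiplicative Pooling

Define an additional weight $w_0=2-\sum_{k=1}^Kw_k$. The *polygon inequalities* are

$$|w_i|<\sum_{j\in\{0,\dots,K\}\setminus\{i\}}|w_j|,\qquad i=0,\dots,K.\tag{5}$$

We call $\mathbf w$ *exceptional* if $\mathbf w=\mathbf e_i+\mathbf e_j$ for some $0\le i<j\le K$. These vectors describe dictatorship and the multiplicative pooling of two agents.

**Theorem 1.** *For every $p\in\mathcal P$ and $\mathbf w\in\mathbb R^K$, the following statements about (2) are equivalent:*

*(i) $g$ is supra-Bayesian;*

*(ii) $g$ is realized by a model in which no $\mathbf c\ne\mathbf 0$ makes $\sum_kc_k\log\ell_k$ almost surely constant in $\theta$;*

*(iii) $\mathbf w$ satisfies (5) or is exceptional;*

*(iv) $\mathbf C\mathbf w=(C_{11},\dots,C_{KK})^\top$ for some positive definite matrix $\mathbf C$.*

*If one inequality in (5) is strictly reversed, every realizing model has $\pi_1=\dots=\pi_K=p$ almost surely. This assertion and the implications (i) ⇒ (ii) ⇒ (iii) remain true if (2) is multiplied by a fixed positive function $\xi(\theta)$.*

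The proof is in Appendix A.

Condition (iv) describes exactly the weights of the scalar linear Gaussian model in [1, Sec. IX-C]. There, $\mathbf w=\boldsymbol\Delta\widetilde{\boldsymbol\Sigma}^{-1}\mathbf 1$, where $\widetilde{\boldsymbol\Sigma}$ is the covariance matrix of the local statistics and $\boldsymbol\Delta$ is its diagonal part. The correspondence is $\mathbf C=\boldsymbol\Delta^{-1}\widetilde{\boldsymbol\Sigma}\boldsymbol\Delta^{-1}$. The proof of (iv) ⇒ (i) also gives an infinite-dimensional supra-Bayesian model with an explicit fusion rule, a direction suggested in [1, Sec. X].

For equal weights $w_k=w$, condition (iii) reduces to $w>1/K$. Log-linear pooling, and hence covariance intersection with fixed weights, lies on the boundary $|w_0|=\sum_{k\ge1}|w_k|$.

## IV. Averaging Pooling Functions

The weights of every mean lie on this same boundary. Whether an averaging rule is supra-Bayesian depends on the global shape of its underlying mean.

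**Theorem 2.** *Let $g_D$ be an averaging pooling function with weights $\mathbf w$ and underlying mean $M$, and let $p\in\mathcal P$.*

*(i) Suppose that*

$$H_{-1}(\mathbf x)\le M(\mathbf x)\le H_1(\mathbf x)\quad\text{for all }\mathbf x\in(0,\infty)^K.\tag{6}$$

*Then every model realizing $g_D$ has $\pi_1=\dots=\pi_K$ almost surely.*

*(ii) Suppose that (6) fails at some point. Take any countable set of profiles, each having bounded functions $\log(q_k/p)$. Then $g_D$ is realized by a model with countably many observation values in which each of these profiles has positive probability.*

*Consequently, $g_D$ is supra-Bayesian if and only if (6) fails.*

Part (ii) is proved in Appendix B. The last assertion follows because the profiles admitted in (ii) contain a countable dense subset of $\mathcal P^K$. The proof of (i) averages nonnegative variables of expectation one, as in the merging of e-values [11].

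*Proof of (i).* Since $M\le H_1$, we have $\int M(\boldsymbol\pi)\le1$. The normalizing $\lambda$ is therefore at most one, and $g_D[\boldsymbol\pi]\ge M(\boldsymbol\pi)\ge H_{-1}(\boldsymbol\pi)$.

Apply (1) with $b=p/\pi_k$ and average with the weights $w_k$. This gives

$$\mathbb E\int p\,\frac{g_D[\boldsymbol\pi]}{H_{-1}(\boldsymbol\pi)}=1 .$$

Hence $g_D[\boldsymbol\pi]=H_{-1}(\boldsymbol\pi)$ almost surely, so that $\int H_{-1}(\boldsymbol\pi)=1=\int H_1(\boldsymbol\pi)$. The harmonic mean is strictly smaller than the arithmetic mean unless all arguments agree. ∎

**Corollary 1.** *Hölder pooling with positive weights is supra-Bayesian if and only if $|\alpha|>1$. For such $\alpha$, every realizing model in which the agents disagree with positive probability satisfies $\mathbb E\int p\,\ell_k^\alpha=\infty$ for some $k$.*

*Proof.* The first statement holds because $H_\alpha(\mathbf x)$ is strictly increasing in $\alpha$ for nonconstant $\mathbf x$.

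For the second, write $g[\boldsymbol\pi]=pH_\alpha(\boldsymbol\ell)/Z$. Equation (1) with $b=\ell_k^{\alpha-1}$ gives

$$\mathbb E\int \frac{p\,H_\alpha(\boldsymbol\ell)}{Z}\sum_kw_k\ell_k^{\alpha-1}=\mathbb E\int p\,H_\alpha(\boldsymbol\ell)^\alpha .$$

For $\alpha>1$, we have $Z\ge1$ and $\sum_kw_k\ell_k^{\alpha-1}\le H_\alpha(\boldsymbol\ell)^{\alpha-1}$. The latter inequality is strict unless the $\ell_k$ agree. For $\alpha<-1$, both inequalities are reversed. A finite right-hand side therefore forces unanimity. ∎

On a finite state space, these moments are finite for $\alpha>1$. Realizability for $\alpha>1$, which includes the Pearson $\chi^2$ barycenter, thus has no counterpart for finitely many states.

For other divergences, let $\bar\kappa=(\kappa-\kappa(1))/\kappa'(1)$. Since $\sum_kw_k\bar\kappa(x_k/M(\mathbf x))=0$, condition (6) holds whenever $1-1/z\le\bar\kappa(z)\le z-1$ for all $z$. This covers the Jensen–Shannon divergence, with $\bar\kappa(z)=2\log\frac{1+z}2$, and the Jeffreys divergence, with $\bar\kappa(z)=\frac12(z-1+\log z)$.

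Table I lists the consequences for the ten pooling functions of [1, Sec. III-B]. Its last row uses the classical variance argument [2], [5]. Let $s$ and $s_k$ be the standard deviations of $g[\boldsymbol\pi](\mathcal A)$ and $\pi_k(\mathcal A)$. Then $s_k\le s\le\sum_kw_ks_k$. If the agents' weights sum to less than one, all $s_k$ vanish.

**Table I.** The agents' weights in the first two rows are positive.

| Pooling function | Supra-Bayesian? |
|---|---|
| Linear, log-linear, generalized log-linear, inverse-linear | No |
| Hölder | Exactly for $\alpha<-1$ and $\alpha>1$ |
| Generalized multiplicative, calibrated by the prior | Exactly if (5) holds or $\mathbf w$ is exceptional |
| Multiplicative, calibrated by the prior; dictatorship | Yes |
| Generalized linear with positive weight on the fixed pdf; dogmatic | No |

## V. Pointwise Rules and Weak Observations

The polygon inequalities also govern rules that are not products. Consider

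$$g[\mathbf q]\propto p\,h(q_1/p,\dots,q_K/p),\tag{7}$$

where $h$ is continuous near $\mathbf 1$, differentiable at $\mathbf 1$, and $h(\mathbf 1)=1$. A model is *$\eta$-weak* if $|\ell_k-1|\le\eta$ almost surely for all $k$. It is *informative* if some $\pi_k$ differs from $p$ with positive probability.

**Theorem 3.** *Let $\mathbf w=\nabla h(\mathbf 1)$, and assume that no subfamily of $w_1,\dots,w_K$ sums to one. Then (7) is realized by an informative $\eta$-weak model for every $\eta>0$ if and only if (5) holds. In that case, one binary observation per agent suffices.*

The proof is in Appendix C. No full-support claim is made here, and some agents may be uninformative.

As an example, take $h=H_\alpha^s$ with equal weights, $s>0$, and $s\notin\{K/j:j=1,\dots,K\}$. Whatever the value of $\alpha$, this rule is realized by arbitrarily weak informative models exactly when $s>1$.

## VI. Outlook

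- Positivity cannot simply be dropped. If each agent learns a cell of a partition of $\Theta$, log-linear pooling is exact [12]. A classification allowing zeros remains open.
- Theorem 2 does not cover adaptive weights, nonsmooth means such as the median, or the nonhomogeneous distance-based rules of [1, Sec. V-E].
- All results concern exact equality. The smallest approximation error for a given amount of disagreement is not determined here.

## VII. Concluding Remarks

For positive pdfs, the linear Gaussian model already exhibits every weight vector for which the weighted product (2) is supra-Bayesian. Averages between the harmonic and arithmetic means, including the two most widely used pooling functions, are exact only for unanimous agents. Every other averaging rule of Section II-B is exact in a model of full support. For Hölder pooling, such a model must have heavy-tailed likelihood ratios.

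## Appendix A: Proof of Theorem 1

In parts A and B, we allow the additional factor $\xi$.

### A. (i) implies (ii)

Fix $\mathbf c\neq\mathbf 0$. The profiles for which $\sum_kc_k\log(q_k/p)$ is constant form a proper subset of $\mathcal P^K$. This subset is closed, because $L^1$ convergence implies almost everywhere convergence along a subsequence. It therefore cannot carry a law of full support.

### B. (ii) implies (iii)

Consider any realizing model and put $\ell=g[\boldsymbol\pi]/p$. For $\theta,\theta'\in\Theta$, define the random vector $\mathbf X$ by $X_k=\log(\ell_k(\theta')/\ell_k(\theta))$.

Apply (1) with $b(\rho,\theta)=\mathbb 1_{\mathcal A}(\theta)\rho(\mathcal A')/\rho(\theta)$ for arbitrary events $\mathcal A,\mathcal A'$, and use $\mathbb E\pi_k=\mathbb Eg[\boldsymbol\pi]=p$. For almost every fixed pair $(\theta,\theta')$, we obtain

$$\mathbb E\big[\ell(\theta)e^{\mathbf e_i^\top\mathbf X}\big]=1=\mathbb E\big[\ell(\theta')e^{-\mathbf e_i^\top\mathbf X}\big],\qquad i=0,\dots,K.\tag{8}$$

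The form of $g$ gives $\ell(\theta')=\beta\,\ell(\theta)e^{\mathbf w^\top\mathbf X}$, where $\beta=\xi(\theta')/\xi(\theta)$ is not random.

Put $\mathbf v_i=\mathbf e_i-\mathbf w/2$ and $Y=\ell(\theta)e^{\mathbf w^\top\mathbf X/2}>0$. By (8), $\mathbb E[Y\cosh(\mathbf v_i^\top\mathbf X)]=(1+1/\beta)/2$ for every $i$. With $\psi=\cosh-1$, it follows that

$$T=\mathbb E\big[Y\psi(\mathbf v_i^\top\mathbf X)\big]$$

is finite and independent of $i$. Moreover, $\sum_{i=0}^Kw_i\mathbf v_i=\mathbf 0$, because $\sum_{i=0}^Kw_i=2$.

Suppose that (5) fails at the index $i$. Then $w_i\ne0$ and

$$\mathbf v_i=\sum_{j\ne i}\lambda_j\epsilon_j\mathbf v_j,\qquad\lambda_j=|w_j/w_i|,\quad\epsilon_j\in\{\pm1\},\quad\sum_{j\ne i}\lambda_j\le1 .$$

The function $\psi$ is even, convex, and zero at the origin. Hence

$$\psi(\mathbf v_i^\top\mathbf X)\le\sum_{j\ne i}\lambda_j\psi(\mathbf v_j^\top\mathbf X).\tag{9}$$

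Multiplying by $Y$ and taking expectations gives $T\le T\sum_{j\ne i}\lambda_j$.

If $\sum\lambda_j<1$, then $T=0$. Thus $X_k=(\mathbf v_k-\mathbf v_0)^\top\mathbf X=0$ almost surely, for almost all $(\theta,\theta')$. By Fubini's theorem, $\pi_k=p$ for all $k$. This proves the assertion on strictly reversed inequalities, and it contradicts (ii).

If $\sum\lambda_j=1$, equality holds in (9) almost surely. Choose $j$ with $\lambda_j>0$. Strict convexity gives $\mathbf c^\top\mathbf X=0$ for $\mathbf c=\mathbf v_i-\epsilon_j\mathbf v_j$. This vector does not depend on $(\theta,\theta')$, so (ii) requires $\mathbf c=\mathbf 0$. Since $\mathbf c$ equals either $\mathbf e_i-\mathbf e_j$ or $\mathbf e_i+\mathbf e_j-\mathbf w$, the vector $\mathbf w$ is exceptional.

### C. (iii) implies (iv)

We use a full-rank version of a known fact about null vectors of correlation matrices [13]. *If each of $m\ge3$ positive numbers is smaller than the sum of the others, they are the lengths of $m$ vectors that sum to zero and span a space of dimension $m-1$.*

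For $m=3$, take a triangle. For $m>3$, replace the two smallest lengths by a single length slightly below their sum. The strict inequalities persist, so induction applies. Then split the corresponding vector into two vectors of the required lengths, using one new dimension.

Under (5), apply this fact to the nonzero $|w_i|$, and give each zero weight a new orthogonal direction. We obtain unit vectors $\mathbf a_0,\dots,\mathbf a_K$ that span $\mathbb R^K$ and satisfy $\sum_iw_i\mathbf a_i=\mathbf 0$. For $\mathbf w=\mathbf e_i+\mathbf e_j$, the same is achieved by taking $\mathbf a_j=-\mathbf a_i$ and the vectors other than $\mathbf a_j$ orthonormal.

Put $\mathbf u_k=\mathbf a_k-\mathbf a_0$. Then $\sum_{k\ge1}w_k\mathbf u_k=-2\mathbf a_0$, so the $\mathbf u_k$ span $\mathbb R^K$. Their Gram matrix $\mathbf C$ is positive definite, and

$$(\mathbf C\mathbf w)_k=-2\mathbf a_0^\top\mathbf u_k=2-2\mathbf a_0^\top\mathbf a_k=C_{kk}.$$

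### D. (iv) implies (i)

Let $\mathcal A_1,\mathcal A_2,\dots$ enumerate a countable algebra generating the Borel sets of $\Theta$, and put $\phi_j=2^{-j}\mathbb 1_{\mathcal A_j}$. Agent $k$ observes

$$y_{kj}=C_{kk}\phi_j(\theta)+n_{kj},\qquad j=1,2,\dots,$$

where the vectors $(n_{1j},\dots,n_{Kj})$ are i.i.d. $\mathcal N(\mathbf 0,\mathbf C)$ and independent of $\theta$. The shifts are square-summable. By the Cameron–Martin formula, the local log-likelihoods relative to pure noise are

$$L_k=\sum_j\big(y_{kj}\phi_j-\tfrac12C_{kk}\phi_j^2\big).$$

These series converge uniformly in $\theta$, almost surely.

By (iv), the global log-likelihood is $\sum_kw_kL_k$. The posterior given all observations is therefore $g[\boldsymbol\pi]$. Since this is a function of $\boldsymbol\pi$, it is also the posterior given $\boldsymbol\pi$.

Given $\theta$, the first $J$ observation vectors have a positive joint density. They are independent of the remaining terms of the series, whose expected supremum norm tends to zero as $J\to\infty$. Thus $(L_1,\dots,L_K)$ is, with positive probability, uniformly close to any prescribed step functions on the algebra. The pdfs proportional to $p\,e^{s}$, with $s$ such a step function, are dense in $\mathcal P$. Hence $\boldsymbol\pi$ has full support. ∎

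## Appendix B: Proof of Theorem 2(ii)

Write $g=g_D$. We start from the prescribed profiles and add further profiles until the conditions of Lemma 1 hold exactly.

### A. Designs

A *design* is a countable family of profiles $\mathbf q^a$ with masses $m_a\ge0$ of finite sum. Its *load* is $\sum_am_ag[\mathbf q^a]$. Its *bias* is the map

$$(k,\rho)\longmapsto\sum_{a:\,q_k^a=\rho}m_a\big(g[\mathbf q^a]-\rho\big).$$

We write $[k,\rho;F]$ for the map equal to $F$ at $(k,\rho)$ and zero elsewhere.

The norm of a bias is the sum of the $L^1$ norms of its values. It is at most $2K\sum_am_a$. Biases and loads therefore add under countable unions of finite total mass. By Lemma 1, a design with zero bias and load $p$ defines a realizing model.

For $\rho\in\mathcal P$ and $0<\rho(\mathcal E)<1$, consider the pdfs $\rho^t=t\rho_{\mathcal E}+(1-t)\rho_{\mathcal E^c}$ with $0<t<1$. By (3), $g[\rho^{t_1},\dots,\rho^{t_K}]=\rho^{G(\mathbf t)}$, where $G(\mathbf t)\in[\min_k t_k,\max_k t_k]$ is the unique solution $u$ of

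$$D(\mathbf t/u)=D\big((\mathbf 1-\mathbf t)/(1-u)\big).\tag{10}$$

The function $G$ depends on neither $\rho$ nor $\mathcal E$.

A *two-state design* consists of points $\mathbf t^a\in(0,1)^K$ with summable masses. Its bias at $(k,t)$ is the number $\sum_{a:\,t_k^a=t}m_a(G(\mathbf t^a)-t)$. Replacing $t$ by $\rho^t$ *lifts* it to a design. Each bias value is then multiplied by $\rho_{\mathcal E}-\rho_{\mathcal E^c}$.

### B. The Two-State Construction

**Lemma 2.** *Fix an agent $k_0$.*

*(a) If $M(\mathbf x)<H_{-1}(\mathbf x)$ for some $\mathbf x$, there is a two-state design with bias $[k_0,\frac12;-1]$.*

*(b) If $M(\mathbf x)>H_1(\mathbf x)$ for some $\mathbf x$, there are an integer $n\ge2$, a number $\gamma\in[0,\frac18]$, and a two-state design with bias $[k_0,\frac1{2n};1]+[k_0,\frac12;-\gamma]$.*

*Proof.* We call $w_k$ times the bias at $(k,t)$ the *charge* of agent $k$ at position $t$.

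*Step 1: Links.* Let $k\ne l$ and $t<t'$. Write $D_{kl}$ for $D$ as a function of its $k$th and $l$th arguments, with the others equal to one. The equation

$$D_{kl}\Big(\frac tu,\frac{t'}u\Big)=D_{kl}\Big(\frac{1-t}{1-u},\frac{1-t'}{1-u}\Big)\tag{11}$$

has a unique solution $u\in(t,t')$. Indeed, the difference of the two sides decreases strictly in $u$, is positive at $t$, and is negative at $t'$.

The point with $t_k=t$, $t_l=t'$, and all other coordinates equal to $u$ satisfies $G=u$. We call it a *link*. With mass $z/(w_k(u-t))$, it contributes charge $z$ at $(k,t)$ and charge $-rz$ at $(l,t')$, where

$$r=\frac{w_l(t'-u)}{w_k(u-t)} .$$

It contributes nothing else.

Adding a link thus *moves* a negative charge to another agent at a higher position, multiplying it by $r$. Likewise, it moves a positive charge to another agent at a lower position, dividing it by $r$. To keep the same agent, we use two links through an intermediate position.

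We need three estimates.

**(E1)** $G(\tau\mathbf x)/\tau\to M(\mathbf x)$ as $\tau\to0$.

The right side of (10) tends to one. Every limit point $m$ of $G(\tau\mathbf x)/\tau$ therefore satisfies $D(\mathbf x/m)=1$.

**(E2)** $r\to1$ as $t'/t\to1$, uniformly over $t'\le\frac12$.

Put $a=t/u-1$ and $b=t'/u-1$. Expanding (11) at $\mathbf 1$ gives $(w_ka+w_lb)/(1-u)=o(|a|+|b|)$. The claim follows from $r=-w_lb/(w_ka)$.

**(E3)** There is $c>0$ such that $u-t\ge ct$ whenever $t\le c$ and $t'\ge2t$.

If $u<(1+c)t$, the left side of (11) is at least $D_{kl}(\frac1{1+c},\frac2{1+c})$. The right side is at most $1/(1-c-c^2)$. This is impossible for small $c$, because $D_{kl}(1,2)>1$.

*Step 2: A geometric family of profiles.* Scale $\mathbf x$ so that $M(\mathbf x)=1$. Since $\mathbf x$ is nonconstant, $x_{\min}<1<x_{\max}$. For a real exponent $s$, define

$$d_k=w_kx_k^{-s}(1-x_k),\qquad P=\sum_{x_k<1}d_k,\qquad N=-\sum_{x_k>1}d_k .$$

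The difference $P-N$ equals $1/H_{-1}(\mathbf x)-1$ at $s=1$, and $1-H_1(\mathbf x)$ at $s=0$. By continuity, we can fix

- $s>1$ with $N>P$ in case (a);
- $s<0$ with $P>N$ in case (b).

Let $\tau_j=e^{-j\delta}$, and give the point $\tau_j\mathbf x$ the mass $\tau_j^{s-1}$. We use all $j\ge J$ in case (a), and $J\le j\le L$ in case (b). The total mass is finite in both cases.

Each agent has at most one position in each bin $I_i=(\tau_{i+1},\tau_i]$. The charge of agent $k$ at $t=\tau_jx_k$ is

$$t^s\,w_kx_k^{-s}\big(G(\tau_j\mathbf x)/\tau_j-x_k\big).$$

Fix a small $\eta>0$. By (E1) and (E2), we can choose $\delta$ small and then $J$ large, independently of $L$, so that the following hold:

- all positions are below $\min(c,\frac18)$;
- every charge of agent $k$ in $I_i$ is within $\eta\tau_i^s$ of $d_k\tau_i^s$;
- a move between adjacent occupied bins changes a charge by a factor in $[1-\eta,1+\eta]$, the geometric mean serving as intermediate position when one is needed;
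- $|e^{-s\delta}-1|\le\eta$.

For small $\eta$, the charges of agent $k$ have the sign of $1-x_k$ whenever $x_k\ne1$.

*Cancellation at $i$* means moving negative charge from $I_{i+1}$ onto the positive charges in $I_i$ until one of the two groups is exhausted. This takes at most $2K$ moves. Because $P\neq N$, a sufficiently small $\eta$ has the following consequences.

- In case (a), suppose that all agents with $x_k>1$ occur in $I_{i+1}$. Then cancellation removes all positive charge from $I_i$ and leaves some negative charge in $I_{i+1}$.
- In case (b), suppose that all agents with $x_k<1$ occur in $I_i$. Then cancellation removes all negative charge from $I_{i+1}$.

*Step 3: Case (a).* Positive charges have positions at most $\tau_J$. Every agent with $x_k>1$ occurs in all bins $I_i$ with $i\ge J$. Cancellation at all $i\ge J$ therefore leaves only negative charges. At most $K$ remain in each $I_i$, each is $O(\tau_i^s)$, and not all vanish.

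The ratios $t'/t$ of the links just used belong to a finite subset of $(1,\infty)$. By (E2), $u-t$ is therefore at least a constant multiple of $t$. The links used at $i$ thus have mass $O(\tau_i^{s-1})$.

Now move every remaining charge to $(k_0,\frac12)$, passing through position $\frac14$ if two links are needed. By (E3), the first link has mass $O(\tau_i^{s-1})$. The charge it delivers is at most its mass. A second link, from $\frac14$ to $\frac12$, therefore also has mass $O(\tau_i^{s-1})$.

Since $s>1$, the total mass is finite. The only remaining charge is strictly negative and lies at $(k_0,\frac12)$. Rescaling the masses proves (a).

*Step 4: Case (b).* Let $I_{i_0}$ contain $\tau_Jx_{\min}$, and let $L$ be large. Every agent with $x_k<1$ occurs in all bins $I_{i_0},\dots,I_L$. Negative charges have positions at least $\tau_L$.

Perform cancellation at $i=i_0,\dots,L-1$. The surviving negative charges lie in bins of index at most $i_0$, and they do not depend on $L$. Move them to $(k_0,\frac12)$. The resulting charge there is nonpositive and independent of $L$.

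The positive charges in $I_L$ have not been touched. For small $\eta$, they sum to at least $\frac12P\tau_L^s$. Choose an integer $n\ge2$ such that $\varepsilon=1/(2n)$ satisfies

$$\tau_Lx_{\min}/8\le\varepsilon\le\tau_Lx_{\min}/4 .$$

Move all remaining positive charges to $(k_0,\varepsilon)$, passing through $2\varepsilon$ if necessary. For the charges from $I_L$, each link satisfies $2\le t'/t\le8/x_{\min}$. By (E3), its factor $r$ is bounded above independently of $L$.

The charge at $(k_0,\varepsilon)$ is thus at least a positive constant times $\tau_L^s$. This tends to infinity with $L$, because $s<0$. Taking $L$ large and rescaling proves (b). ∎

### C. Producing an Arbitrary Bias

**Lemma 3.** *Suppose that (6) fails. There is $\Lambda<\infty$ with the following property. For every $k$, every $\rho\in\mathcal P$, and every bounded $F$ with $\int F\rho=0$, some design has bias $[k,\rho;F\rho]$ and load at most $\Lambda\|F\|_\infty\,\rho$.*

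*Proof.* *Step 1: Balanced signs.* First let $F=2\mathbb 1_{\mathcal A}-1$ with $\rho(\mathcal A)=\frac12$. We call such a function a *balanced sign*, and we write $S(\rho,\mathcal A)=[k,\rho;F\rho]$.

In case (a), lift the design of Lemma 2 with $\mathcal E=\mathcal A^c$. Then $\rho^{1/2}=\rho$, and the bias is $2S(\rho,\mathcal A)$. Every pdf $\rho^t$ is at most $2\rho$, so the load is at most a fixed multiple of $\rho$.

In case (b), let $m$ be the total mass of the two-state design, and put $\varepsilon=1/(2n)$. Since Lebesgue measure has no atoms, $\mathcal A$ can be split into $n$ cells $\mathcal E$ with $\rho(\mathcal E)=\varepsilon$. For each cell, put $\rho^{\mathcal E}=\frac12(\rho_{\mathcal E}+\rho_{\mathcal E^c})$. The lift for this cell sends $\varepsilon$ to $\rho$ and $\frac12$ to $\rho^{\mathcal E}$. Furthermore,

$$(1-\varepsilon)(\rho_{\mathcal E}-\rho_{\mathcal E^c})=\rho_{\mathcal E}-\rho,\qquad\rho_{\mathcal E}-\rho_{\mathcal E^c}=2(2\mathbb 1_{\mathcal E}-1)\rho^{\mathcal E}.$$

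Take the union of the $n$ lifts, each scaled by $(1-\varepsilon)/n$. Since $\frac1n\sum_{\mathcal E}\rho_{\mathcal E}-\rho=F\rho$, its bias is

$$S(\rho,\mathcal A)-\frac{\gamma'}n\sum_{\mathcal E}S(\rho^{\mathcal E},\mathcal E),\qquad\gamma'=2\gamma(1-\varepsilon)\le\tfrac14 .\tag{12}$$

We have $\frac1n\sum_{\mathcal E}\rho^{\mathcal E}\le2\rho$. Each pdf in the lift for $\mathcal E$ is at most $2\rho^{\mathcal E}$. The load is therefore at most $4m\rho$.

Because $\rho^{\mathcal E}(\mathcal E)=\frac12$, the construction can be repeated for each pair $(\rho^{\mathcal E},\mathcal E)$, with masses scaled by $\gamma'/n$. Continue in this way indefinitely.

Generation $j=0,1,\dots$ has load at most $4m(2\gamma')^j\rho$. The biases (12) telescope, and the remainder after generation $j$ has norm at most $(\gamma')^{j+1}$. The union of all generations thus has bias $S(\rho,\mathcal A)$ and load at most $8m\rho$. In particular, its total mass is finite.

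*Step 2: General $F$.* It suffices to write $F$ as a countable nonnegative combination of balanced signs with total coefficient at most $2\|F\|_\infty$.

Let $\rho(\mathcal A)\le\frac12$. Choose $\mathcal B$ disjoint from $\mathcal A$ and of the same probability. Splitting the rest of $\Theta$ into two equally probable parts shows that $\mathbb 1_{\mathcal A}-\mathbb 1_{\mathcal B}$ is the average of two balanced signs. Also,

$$\mathbb 1_{\mathcal A}-\rho(\mathcal A)=\tfrac12(\mathbb 1_{\mathcal A}-\mathbb 1_{\mathcal B})+\tfrac12\big(\mathbb 1_{\mathcal A\cup\mathcal B}-\rho(\mathcal A\cup\mathcal B)\big).$$

Passing to complements gives a decomposition of the same form when $\rho(\mathcal A)>\frac12$. By iteration, every centered indicator is a countable convex combination of balanced signs.

Finally, let $\|F\|_\infty=1$. Binary expansion gives $(F+1)/2=\sum_{j\ge1}2^{-j}\mathbb 1_{\mathcal A_j}$. Subtracting means yields $F=\sum_{j\ge1}2^{1-j}(\mathbb 1_{\mathcal A_j}-\rho(\mathcal A_j))$. All these series converge uniformly. ∎

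### D. Construction of the Model

Let $\mathbf q$ be a prescribed profile, with $p/R\le q_k\le Rp$ for some $R$. By (4), the normalizing $\lambda$ is at least $1/R$, and so $g[\mathbf q]\le R^2p$. Thus $F_k=1-g[\mathbf q]/q_k$ is bounded and $\int F_kq_k=0$.

Give $\mathbf q$ mass one. For each $k$, add the design of Lemma 3 with bias $[k,q_k;F_kq_k]$. The union contains $\mathbf q$, has zero bias, and has load at most a constant multiple of $p$.

Scale the design of the $j$th prescribed profile, $j=1,2,\dots$, so that its load is at most $2^{-j-1}p$. The union of all these designs has zero bias and load $Q\le p/2$.

Put $m=\int(p-Q)$ and $\rho=(p-Q)/m\in\mathcal P$. Add the profile $(\rho,\dots,\rho)$ with mass $m$. It has zero bias, because $g[\rho,\dots,\rho]=\rho$. The total load is now $p$, and Lemma 1 gives the required model. ∎

## Appendix C: Proof of Theorem 3

### A. The Weights

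For a nonempty set $B\subseteq\{1,\dots,K\}$, let $s(B)=1-\sum_{k\in B}w_k$. By assumption, $s(B)\ne0$.

Since $\sum_{i=0}^Kw_i=2$, inequality (5) can fail only at an index with positive weight. Let $w^+$ and $w^-$ denote positive and negative parts.

- It fails at $i=0$ exactly when $\sum_{k\ge1}w_k^+\le1$.
- For $k\ge1$, put $a=1-\sum_{j\ne0,k}w_j^+$ and $b=w_k-1-\sum_{j\ne0,k}w_j^-$. Then $w_0=a-b$ and $w_k-\sum_{j\ne0,k}|w_j|=a+b$. Hence it fails at $k$ exactly when $a,b\ge0$.

Equality in (5) would require $\sum_{k\ge1}w_k^+=1$, $a=0$, or $b=0$. Each of these makes a subfamily of the weights sum to one. Therefore either (5) holds or one of its inequalities is strictly reversed.

### B. Necessity

Consider an $\eta$-weak realizing model, and use the norm $\|v\|^2=\mathbb E\int pv^2$. Put $u_0=0$, $u_k=\ell_k-1$, and $u=g[\boldsymbol\pi]/p-1$.

Equation (1) with $b=\ell_k$ gives $\langle u,u_k\rangle=\|u_k\|^2$. Hence $\|u_k\|\le\|u\|$, and $\|u_i-u/2\|=\|u\|/2$ for $i=0,\dots,K$.

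Write $h(\boldsymbol\ell)=1+\sum_kw_ku_k+e$. Here $|e|\le o(1)\sum_k|u_k|$ as $\eta\to0$, uniformly over models. The normalizing constant in (7) is $1+\int pe$. It follows that

$$\Big\|\sum_{i=0}^Kw_i(u_i-u/2)\Big\|=\Big\|\sum_{k=1}^Kw_ku_k-u\Big\|\le o(1)\|u\|.$$

If an inequality in (5) is strictly reversed, the triangle inequality bounds the left side below by a fixed positive multiple of $\|u\|$. For small $\eta$, this forces $u=0$ and thus $u_k=0$ for all $k$. The model is not informative.

### C. Sufficiency

Assume (5). We claim that two partitions of $\{1,\dots,K\}$ give opposite signs to $\prod_Bs(B)$, where the product runs over the blocks.

Otherwise, comparison with the partition into singletons shows that $s(B)$ always has the sign of $\prod_{k\in B}(1-w_k)$. Then at most one weight exceeds one, as two such weights would violate this rule. If none does, then $\sum_{k\ge1}w_k^+<1$. If $w_k$ does, then $a,b>0$ in the notation of part A. Both cases contradict (5).

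For each of the two partitions, let $\boldsymbol\sigma\in\{\pm1\}^K$ be constant on blocks, with independent uniform signs for different blocks. Call the two laws $\mu_0$ and $\mu_1$, and put $\mu_\lambda=(1-\lambda)\mu_0+\lambda\mu_1$. With $\mathbf W=\operatorname{diag}(\mathbf w)$, we have

$$\det\big(\mathbf I-\mathbb E_{\mu_\lambda}[\boldsymbol\sigma\boldsymbol\sigma^\top]\mathbf W\big)=\prod_Bs(B),\qquad\lambda\in\{0,1\}.\tag{13}$$

Let $\chi=2\mathbb 1_{\mathcal A}-1$ with $p(\mathcal A)=\frac12$. For small $\mathbf z$, rule (7) fuses the pdfs $p(1+z_k\chi)$ into $p(1+F(\mathbf z)\chi)$, where

$$F(\mathbf z)=\frac{h(\mathbf 1+\mathbf z)-h(\mathbf 1-\mathbf z)}{h(\mathbf 1+\mathbf z)+h(\mathbf 1-\mathbf z)}=\mathbf w^\top\mathbf z+o(|\mathbf z|).$$

The function $F$ is odd and continuous. Define

$$\Phi_\lambda(\mathbf a)=\mathbf a-\mathbb E_{\mu_\lambda}\big[\boldsymbol\sigma\,F(a_1\sigma_1,\dots,a_K\sigma_K)\big].$$

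We now use the classical degree argument for bifurcation [14]. By (13), the Jacobian determinants of $\Phi_0$ and $\Phi_1$ at the origin are nonzero and have opposite signs. Their Brouwer degrees on every sufficiently small ball therefore differ. By homotopy invariance, for every small $\eta$ there are $\lambda\in[0,1]$ and $\mathbf a$ with $|\mathbf a|=\eta$ and $\Phi_\lambda(\mathbf a)=\mathbf 0$.

Draw $\boldsymbol\sigma$ from $\mu_\lambda$ and put $\pi_k=p(1+a_k\sigma_k\chi)$. The law $\mu_\lambda$ is invariant under $\boldsymbol\sigma\mapsto-\boldsymbol\sigma$, and $F$ is odd. Hence $\mathbb EF=0$ and

$$\mathbb E[F\mid\sigma_k]=\sigma_k\,\mathbb E[\sigma_kF]=a_k\sigma_k .$$

Lemma 1 yields a realizing model in which each agent has at most two observation values. This model is $\eta$-weak, and it is informative because $\mathbf a\ne\mathbf 0$. ∎
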